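# Sampling Lower Bounds for Exact Completion by Semidefinite Penalties That Know the Side Information but Not the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact completion from $n$ independently sampled entries by minimizing a convex penalty with a semidefinite description of size $S$. The penalty may depend arbitrarily on the side features, but it is fixed before the sample is drawn. Consider $N\times N$ matrices $X^TGY$ with $d$ random sign or Gaussian features per side, sampled uniformly, and let $L\asymp\log(SdN)$. If $n\le\min(k^2,d,N)/L^{71}$, then with high probability every such penalty fails on some $G$ with at most $k$ nonzero rows and columns and rank at most $L^{24}$. For sign features and $N\ge Cd$, the better of the $\ell_1$ and nuclear norms matches this bound at that rank, up to powers of $L$, while exhaustive search recovers the hard instances from $O(k\log d)$ entries. No complexity assumption is used. The result follows from a general theorem on completion from entries, which also gives a lower bound for exact completion of orthogonal tensors of polylogarithmic rank.

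## Introduction

Lu, Liang, Sun and Bi [1] complete a matrix $F=X^TG_0Y$ by solving

$$\min_{G,E}\ \lambda_G\|G\|_1+\lambda_E\|E\|_*\quad\text{subject to}\quad E=X^TGY,\quad R_\Omega(E)=R_\Omega(F).$$

They also suggest trying other penalties on $G$. If $G_0$ has $k$ nonzero rows and columns and rank $r$, it has $O(rk)$ parameters. Can some penalty, designed with full knowledge of $X$ and $Y$, recover it from about that many entries? For nearly orthogonal features with small entries, we show that small semidefinite programs cannot, already at polylogarithmic rank.

**Earlier work on recovery.** Sufficient sample sizes for completion with side information appear in [1, 2, 3]. The closest lower bound is that of Oymak et al. [4], refined in [5]. It covers combinations of given norms and leaves open whether a new relaxation could do better. The norms of [6] do better for certain rank-one matrices under Gaussian measurements, but they are NP-hard to compute. Barak and Moitra [8] bound the Rademacher complexity of sum-of-squares norms from below, which concerns noisy tensor completion.

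For Gaussian measurements, rotation invariance turns a large descent cone into a failure of exact recovery [7]. Entry sampling has no such invariance. A penalty that knows the features can also control the magnitude of every entry, so one cannot expect to fit the data at a much smaller penalty than that of the target. Our main step gets around this. We locate a sum of a few atoms at which the penalty is almost affine, and we construct a feasible descent direction there.

**Earlier work on semidefinite size.** Superpolynomial lower bounds for explicit problems are due to Lee, Raghavendra and Steurer [10], and exponential ones were obtained recently [11, 12, 13]. Section 3 proves the estimate of this kind that we need. Entropy bounds and low-degree matrix square roots come from [10], and smoothing a semidefinite factor by noise is also the approach of [12]. Truncated planted densities come from pseudo-calibration [14], which was applied to linear programs in [15].

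Section 1 treats exact recovery and Section 2 treats $\epsilon$-recovery. Section 3 analyzes an iteration used in both. Section 4 gives upper bounds and explains why the penalty is required not to see the sample. We have not optimized the powers of $L$. The hard instance depends on the penalty, and we prove nothing about constant rank.

## 1 Exact Recovery Sampling Complexity

Let $\pi$ be a distribution on a finite set $\mathcal I$ of positions. Write $\langle f,g\rangle_\pi=\sum_e\pi_ef_eg_e$, with norm $\|\cdot\|_\pi$. The sample $\Omega=(e_1,\dots,e_n)$ is drawn i.i.d. from $\pi$, and $R_\Omega(E)=(E_{e_i})_{i\le n}$. Throughout, $L$ is an integer larger than a sufficiently large absolute constant.

A convex set has *size* $S$ if it equals $\{x:\exists y,\ M(x,y)\succeq0\}$ for an affine map $M$ into the symmetric $S\times S$ matrices. Let $V\subseteq\mathbb R^{\mathcal I}$ be a subspace. A *penalty of size $S$* is a convex function $\Psi:V\to\mathbb R$ of the form $\Psi(E)=\inf\{t:(E,t)\in\mathcal S\}$, where $\mathcal S$ has size $S$. We say that $\Psi$ *recovers* $F$ if $F$ is the unique solution of

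$$\min_{E\in V}\Psi(E)\quad\text{subject to}\quad R_\Omega(E)=R_\Omega(F).\tag{1}$$

The coefficients of $M$ are arbitrary real numbers that do not depend on $\Omega$. After minimizing over $G$, the program of [1] has this form with $S=\mathrm{poly}(d,N)$. So does its variant with a squared penalty on $X^TGY-E$.

A finitely supported law on $V$ is *$\omega$-diffuse* if independent draws $A,A'$ from it satisfy the following.

- **D1.** For every $e$, we have $|A_e|\le L^2$ and $1/8\le\mathbb EA_e^2\le4$.
- **D2.** For every $g$, we have $\mathbb E\langle g,A\rangle_\pi^2\le\omega^2\|g\|_\pi^2$.
- **D3.** For $q=6L^2$, we have $\mathbb E\langle A,A'\rangle_\pi^q\le\omega^q$.

The points of its support are called *atoms*.

**Theorem 1.** *Let $n\le|\mathcal I|\le e^L$, $S\le e^L/8$ and $r=L^{24}$. Let $\mathcal A_1,\dots,\mathcal A_r$ be $\omega$-diffuse laws on $V$, with $n\omega\le L^{-17}$. For every penalty of size $S$ there is a nonzero*

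$$F=c\sum_{t\in J}\pm A_t,\qquad c>0,\quad J\subseteq[r],\quad A_t\text{ an atom of }\mathcal A_t,$$

*that is recovered with probability at most $2/L$.*

**Theorem 2.** *Let $X,Y\in\mathbb R^{d\times N}$, let $\pi$ be uniform on $[N]^2$, and let $L\ge C_0\log(2SdN)$ for a large absolute constant $C_0$. Let $m=\kappa^2$ with $\kappa$ an integer. Suppose each of $X,Y$ contains an $m\times N$ submatrix $Z$, with columns $z_i$ and $\Sigma=ZZ^T/N$, such that*

$$\max_{a,i}Z_{ai}^2\le\frac L{10},\qquad\frac m2\le\|z_i\|^2\le2m,\qquad\|\Sigma\|\le4,\qquad\max_{a,b}|(\Sigma-I)_{ab}|\le\frac1\kappa.\tag{2}$$

*Let $n\le m/L^{22}$, and let $V$ contain all matrices $X^TGY$. For every penalty of size $S$ there is a $G_0$, of rank at most $L^{24}$ and with at most $L^{24}\kappa$ nonzero rows and columns, such that $X^TG_0Y$ is recovered with probability at most $2/L$.*

*In particular, suppose the features are i.i.d. signs or standard Gaussians and*

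$$n\le\min(k^2,d,N)/L^{71}.$$

*With probability at least $1-1/L$ over the features, this conclusion holds for all penalties of size $S$, with at most $k$ nonzero rows and columns in $G_0$.*

Condition (2) also holds for any orthogonal sign features.

**Corollary 1.** *Let $h\ge3$, let $d$ be a power of two, and let $L\ge C_0\log(2Sd^h)$. Sample $n\le(d/L^{40})^{h/2}$ entries of a tensor in $(\mathbb R^d)^{\otimes h}$ uniformly. For every penalty of size $S$ on this space, some tensor*

$$c\sum_{t\in J}a_t^1\otimes\cdots\otimes a_t^h,\qquad c>0,\quad1\le|J|\le L^{24},$$

*is recovered with probability at most $2/L$. In each mode its factors are pairwise orthogonal sign vectors.*

For $h=3$ and polynomial $S$, this matches the sample size of Potechin and Steurer [9] up to logarithmic factors.

The proof of Theorem 1 starts from two deterministic conditions that force a failure. Let $\gamma$ be a positive multiple of the gauge of $\{E:\Psi(E)\le\Psi(0)+1\}$. It is finite, nonnegative and sublinear on $V$.

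**Lemma 1.** *Let $\gamma(G)>0$, and let $W$ be a linear functional with $W\le\gamma$ and $W(G)=\gamma(G)$. Let $K\subseteq V$ and $\eta,\Lambda>0$ with $12\eta\Lambda\le1$. Assume:*

- **A1.** *$\gamma(G+H)+\gamma(G-H)\le2(1+3\eta)\gamma(G)$ for all $H\in K$.*
- **A2.** *Some $H\in\Lambda K$ satisfies $R_\Omega(H)=R_\Omega(G)$ and $W(H)<\gamma(G)/2$.*

*Then the positive multiple $F=cG$ with $\Psi(F)=\Psi(0)+1$ does not solve (1).*

*Proof.* Take $H$ from A2. Since $\gamma(G-H/\Lambda)\ge\gamma(G)-W(H)/\Lambda$, condition A1 gives

$$\gamma(G+H/\Lambda)\le(1+6\eta)\gamma(G)+W(H)/\Lambda.$$

The point $G'=(\Lambda G+H)/(\Lambda+1)$ agrees with $G$ on $\Omega$, and

$$(\Lambda+1)\gamma(G')\le(\Lambda+6\eta\Lambda)\gamma(G)+W(H)<(\Lambda+1)\gamma(G).$$

Hence $cG'$ is feasible. It is a strict contraction toward $0$ of a point in the sublevel set, so $\Psi(cG')<\Psi(0)+1$. ∎

### 1.1 A1 holds at some sum of atoms

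A sublinear function grows at most linearly along a walk with bounded steps, so it cannot have large relative curvature at every step. Summing convexity along a martingale is a familiar device in Banach space geometry [21].

**Lemma 2.** *In the setting of Theorem 1, suppose that the maximum of $\gamma(\pm A)$ over all atoms is $1$. There is a signed sum $G$ of atoms from distinct $\mathcal A_t$ with $\gamma(G)\ge1/4$ and $\|G\|_\infty\le2L^{15}$. It satisfies A1 with $\eta=2(\log r)/r$ and a symmetric convex set $K$ of size $2S+5$ that contains all atoms of one of the laws.*

*Proof.* Relabel the laws so that a signed atom $G_1$ of $\mathcal A_1$ has $\gamma(G_1)=1$. Given $G_t$, put

$$\delta_t=\max_{A\text{ an atom of }\mathcal A_{t+1}}\ \tfrac12\big[\gamma(G_t+A)+\gamma(G_t-A)\big]-\gamma(G_t)\ \ge0.$$

Obtain $G_{t+1}$ by adding a maximizing atom with an independent uniform sign. The numbers $a_t=\mathbb E\gamma(G_t)$ satisfy $a_1=1$, $a_{t+1}=a_t+\mathbb E\delta_t$ and $a_r\le r$. Some $t<r$ therefore has $a_{t+1}/a_t\le r^{1/(r-1)}\le1+\eta$. For this $t$ we have $\mathbb E\delta_t\le\eta a_t$.

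Let $\mathcal E$ be the event $\|G_t\|_\infty>2L^{15}$. Each coordinate of the walk is a martingale with increments at most $L^2$. Azuma's inequality gives $\Pr(\mathcal E)\le2e^{L-L^2/2}\le1/(4r)$. Hence

$$\mathbb E\Big[\gamma(G_t)-\frac{\delta_t}{2\eta}-r\mathbf 1_{\mathcal E}\Big]\ge\frac14.$$

Choose a realization $G$ at which the bracket is at least $1/4$. Since $\gamma(G)\le r$, it lies outside $\mathcal E$. It also has $\gamma(G)\ge1/4$ and $\delta_t\le2\eta\gamma(G)$.

It remains to describe $K$. Bounding the objective variable by $\Psi(0)+1$ gives a set $\{E:\exists y,\ M_0+M_1(E,y)\succeq0\}$ of size $S+1$, where $M_1$ is linear. This set lies between the strict and the closed sublevel sets of $\Psi$, so it has the same gauge. Consider the cone

$$\mathcal C=\{(Z,c):c\ge0,\ \exists y,\ cM_0+M_1(Z,y)\succeq0\},$$

with $c$ rescaled to match the normalization of $\gamma$. If $c>\gamma(Z)$, then $(Z,c)\in\mathcal C$. If $(Z,c)\in\mathcal C$, then $c\ge\gamma(Z)$; for $c=0$ this holds because $Z$ is a recession direction. Define

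$$K=\{H:\exists c_\pm,\ (G\pm H,c_\pm)\in\mathcal C,\ c_++c_-\le2(1+3\eta)\gamma(G)\}.$$

This set is symmetric, has size $2S+5$ and satisfies A1. It contains the atoms of $\mathcal A_{t+1}$ because $\delta_t<3\eta\gamma(G)$. ∎

### 1.2 A2 holds with high probability

In this subsection $A$ has an $\omega$-diffuse law, $n\le e^L$ and $n\omega\le L^{-17}$. For a random vector $\theta\in\mathbb R^n$, write

$$\theta^J=\prod_{i\in J}\theta_i,\qquad\Gamma_j(\theta)=\big(\mathbb E\,\theta^J\theta^{J'}\big)_{|J|=|J'|=j}.$$

Lemma 3 bounds these matrices on the sample. Lemma 4 then constructs the interpolant.

**Lemma 3.** *With probability at least $1-2e^{-3L}$ over $\Omega$, we have $\|\Gamma_j(R_\Omega A)\|\le L^{7j}$ for all $1\le j\le6L$.*

*Proof.* Take independent copies $A^{(1)},\dots,A^{(L)}$, indexed cyclically. Expanding the trace and averaging over $\Omega$ gives

$$\mathbb E_\Omega\operatorname{tr}\Gamma_j^L=\sum_{J_1,\dots,J_L}\mathbb E\prod_{i\in\bigcup_sJ_s}O_i,\qquad O_i=\sum_e\pi_e\prod_{s:\,i\in J_s}A^{(s)}_eA^{(s+1)}_e,$$

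where each $J_s$ has $j$ elements. Let $c_i$ count the sets that contain $i$. Always $|O_i|\le L^{4c_i}$, and at most $j$ indices have $c_i=L$.

Suppose $0<c_i<L$. The edges $\{s,s+1\}$ with $i\in J_s$ form a proper subgraph of a cycle, so two vertices have degree one. Call the corresponding copies $A,A'$ and condition on all the others. Then $O_i=\sum_e\pi_eA_eA'_eg_e$ with $\|g\|_\infty\le L^{4c_i}$. For i.i.d. positions $f_1,\dots,f_q\sim\pi$,

$$\mathbb E_{A,A'}O_i^q=\mathbb E_f\Big[(\mathbb E_AA_{f_1}\cdots A_{f_q})^2g_{f_1}\cdots g_{f_q}\Big]\le\|g\|_\infty^q\,\mathbb E\langle A,A'\rangle_\pi^q.$$

By D3, the $q$-th moment norm of $O_i$ is at most $L^{4c_i}\omega$.

There are at most $jL\le q$ factors $O_i$. Suppose a term has $v$ distinct indices, of which $v_0\le j$ have $c_i=L$. Hölder's inequality bounds it by $L^{4jL}\omega^{v-v_0}$. The $jL$ index slots have at most $(jL)^{jL}$ equality patterns, and each pattern accounts for at most $n^v$ terms. Since $n\omega\le1$,

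$$\mathbb E_\Omega\operatorname{tr}\Gamma_j^L\le(jL)^{jL}L^{4jL}n^j\le(6eL^6)^{jL}.$$

Markov's inequality gives $\Pr(\|\Gamma_j\|>L^{7j})\le(6e/L)^{jL}\le e^{-3jL}$. Sum over $j$. ∎

**Lemma 4.** *Fix the following independently of $\Omega$: a symmetric convex set $K$ of size at most $e^L-1$ that contains the atoms, a vector $G$ with $\|G\|_\infty\le\beta$ for some $\beta>0$, and a linear functional $W$ with $|W|\le1$ on the atoms. With probability at least $1-2/L$, some $H$ in the span of the atoms satisfies*

$$R_\Omega(H)=R_\Omega(G),\qquad H\in\beta L^8K,\qquad|W(H)|\le16\beta Ln\omega,\qquad\|H\|_\pi\le4\beta\omega\sqrt n.$$

*Proof.* Write $\|\cdot\|_K$ for the gauge of $K$. For every real function $\varphi$ of the atom, convexity and D2 give

$$\|\mathbb E[\varphi A]\|_K\le(\mathbb E\varphi^2)^{1/2},\qquad\|\mathbb E[\varphi A]\|_\pi\le\omega(\mathbb E\varphi^2)^{1/2}.\tag{3}$$

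Put $k_e=\mathbb E[A_eA]$ and $M_{ij}=k_{e_i}(e_j)$, and let $\Delta$ be the off-diagonal part of $M$. For independent positions $e,e'\sim\pi$,

$$\mathbb E\,k_e(e')^2=\mathbb E\langle A,A'\rangle_\pi^2\le\omega^2.$$

Thus $\|\Delta\|_F\le1/16$ except with probability $256n^2\omega^2$. On this event $M\succeq I/16$, and we define

$$w=M^{-1}R_\Omega(G),\qquad H=\sum_iw_ik_{e_i}.$$

Then $H$ agrees with $G$ on $\Omega$. Also $\|w\|\le16\beta\sqrt n$ and $w^TMw\le16\beta^2n$, so (3) gives the bound on $\|H\|_\pi$.

The function $e\mapsto W(k_e)$ equals $\mathbb E[W(A)A]$, so its $\pi$-norm is at most $\omega$. Except with probability $L^{-2}$, its restriction to $\Omega$ has Euclidean norm at most $L\omega\sqrt n$. Cauchy–Schwarz gives the bound on $W(H)$.

To bound $\|H\|_K$, put $f_e=G_e/k_e(e)$ and $f_\Omega=R_\Omega(f)$. Then $\|f\|_\infty\le8\beta$ and $w=f_\Omega-M^{-1}\Delta f_\Omega$. By (3),

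$$\|H\|_K\le\Big\|\sum_if_{e_i}k_{e_i}\Big\|_K+4\|\Delta f_\Omega\|.\tag{4}$$

The mean of $f_ek_e$ over $e\sim\pi$ is $\bar k=\mathbb E[\langle f,A\rangle_\pi A]$. By D2 and (3), $\|\bar k\|_K\le8\beta\omega$ and $\|\bar k\|_\pi\le8\beta\omega^2$. Conditioning on $e_i$ in the $i$-th coordinate, we get

$$\mathbb E\|\Delta f_\Omega\|^2\le n\big(64\beta^2n\omega^2+n^2\|\bar k\|_\pi^2\big)\le128\beta^2n^2\omega^2.$$

So the last term in (4) is at most $4\beta$, except with probability $128n^2\omega^2$.

For the first term, let $\xi_i$ be independent uniform signs. Symmetrization and the contraction principle give

$$\mathbb E\Big\|\sum_if_{e_i}k_{e_i}\Big\|_K\le8\beta n\omega+16\beta\,\mathbb E_{\Omega,\xi}\Big\|\sum_i\xi_ik_{e_i}\Big\|_K.\tag{5}$$

This step uses the independence of $K$ and $\Omega$.

On the event of Lemma 3, the vector $\theta=L^{-5}R_\Omega(A)$ satisfies $|\theta_i|\le L^{-2}$ and $\|\Gamma_j(\theta)\|\le L^{-3j}$. Theorem 4, proved independently in Section 3, then gives $\mathbb E_\xi\|\sum_i\xi_ik_{e_i}\|_K\le70L^6$. Outside that event the norm is at most $2n$, by (3). Hence (5) is at most $1200\beta L^6$.

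Except with a further probability $1/L$, we obtain $\|H\|_K\le1200\beta L^7+4\beta<\beta L^8$. The failure probabilities sum to at most $2/L$. ∎

**Proof of Theorem 1.** Suppose first that $\gamma(\pm A)=0$ for every atom. Then $\Psi$ is bounded above on the span of the atoms, so it is constant there. By D1, some atom $F$ has $\|F\|_\pi^2\ge1/8$. Apply Lemma 4 with $G=F$, $K=V$, $W=0$ and $\beta=L^2$. It gives a feasible $H$ in the span with $\|H\|_\pi<\|F\|_\pi$. Thus $F$ is not the unique solution.

Otherwise normalize $\gamma$ as in Lemma 2 and take $G,K,\eta$ from that lemma. Let $W$ be a subgradient of $\gamma$ at $G$. Then $W\le\gamma$ and $W(G)=\gamma(G)$, so $|W|\le1$ on the atoms. None of these objects depends on $\Omega$.

Apply Lemma 4 with $\beta=2L^{15}$. With probability at least $1-2/L$, it gives an interpolant $H\in\Lambda K$ with

$$\Lambda=2L^{23},\qquad W(H)\le32/L<\gamma(G)/2.$$

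Finally $12\eta\Lambda=1152(\log L)/L\le1$, so Lemma 1 applies. ∎

### 1.3 Sparse interactions and orthogonal tensors are diffuse

**Proof of Theorem 2.** Split the $m$ selected features of $X$ into $\kappa$ groups of size $\kappa$. Let $u$ have one nonzero entry $\pm\kappa^{-1/2}$ in each group, with independent uniform positions and signs. Then $\mathbb Euu^T=I/m$. Let $a=Z^Tu$ if $\|Z^Tu\|_\infty\le L$, and let $a=0$ otherwise. Define $b$ independently from $Y$ in the same way. Every $\mathcal A_t$ will be the law of $A=ab^T$.

*D1.* Given the support of $u$, Hoeffding's inequality gives $\Pr(|z_i^Tu|>L)\le2e^{-5L}$. Also $(z_i^Tu)^2\le\kappa L$. The truncation therefore changes $\mathbb E(z_i^Tu)^2=\|z_i\|^2/m$ by at most $2\kappa LNe^{-5L}$. Thus $0.4\le\mathbb Ea_i^2\le2$, and D1 follows.

*D2.* Under the uniform distribution on $[N]$, the covariance operator of $a$ has norm at most $\|\Sigma\|/m\le4/m$. The covariance operator of $A$ is a tensor product, so its norm is at most $(4/m)^2$.

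*D3.* For an independent copy $u'$,

$$\mathbb E\cosh(\kappa u^Tu')=\Big(1+\frac{\cosh1-1}{\kappa}\Big)^\kappa\le2.$$

Hence $u^Tu'$ has $q$-th moment norm at most $(2\,q!)^{1/q}/\kappa\le q/\kappa$. Given the two supports, $u^T(\Sigma-I)u'$ is a bilinear form in independent signs with second moment at most $\kappa^{-2}$. By hypercontractivity its $q$-th moment norm is also at most $q/\kappa$. Since $|a^Ta'|/N\le|u^T\Sigma u'|$, and likewise for $b$, the law is $\omega$-diffuse with

$$\omega=(2q/\kappa)^2=144L^4/m.$$

Theorem 1 now applies. A sum of at most $r$ atoms is $X^TG_0Y$, where $G_0$ has rank at most $r$ and at most $r\kappa$ nonzero rows and columns.

For random features take $\kappa=\lfloor\min(k^2,d,N)^{1/2}/L^{24}\rfloor$. Then $m\ge nL^{22}$ and $N\ge mL^{48}$. Standard sub-Gaussian tail bounds show that the four conditions in (2) fail with probabilities at most

$$2mNe^{-L/20},\qquad2Ne^{-cm},\qquad2e^{-cN},\qquad2m^2e^{-cN/m}.$$

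The total for $X$ and $Y$ is below $1/L$. ∎

**Proof of Corollary 1.** Choose a power of two $r'$ with $r\le r'<2r$. Since $n\ge1$ forces $d\ge L^{40}$, the number $d_0=d/r'$ is an integer. Let $\chi_1,\dots,\chi_r$ be distinct rows of a Hadamard matrix of order $r'$.

Under $\mathcal A_t$, take the tensor product of $h$ independent factors $g\otimes\chi_t\in\{\pm1\}^d$, with $g$ uniform in $\{\pm1\}^{d_0}$. Factors belonging to different $t$ are orthogonal. D1 is immediate, and the covariance operator has norm $d_0^{-h}$. Khintchine's inequality gives D3 with

$$\omega=(q/d_0)^{h/2}\le(12L^{26}/d)^{h/2}.$$

This value also satisfies D2, and $n\omega\le(12L^{-14})^{h/2}\le L^{-17}$. Apply Theorem 1. ∎

## 2 $\epsilon$-Recovery Sampling Complexity

The approximate recovery analysis in [1] minimizes the empirical squared loss over a convex class and bounds the risk uniformly over that class. Lemma 4 limits every analysis of this form.

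**Theorem 3.** *Consider an $\omega$-diffuse law with $n\le e^L$ and $n\omega\le L^{-17}$. Let $\Theta$ be a convex set of size at most $e^L/8$, independent of $\Omega$, that contains the atoms and their negatives. There is an $F\in\Theta$ such that, with probability at least $1-2/L$, some $H\in\Theta$ has zero empirical loss and risk $\|H-F\|_\pi^2\ge L^{-21}$.*

*Proof.* Choose an atom $A_0$ with $\|A_0\|_\pi^2\ge1/8$, and put $F=L^{-10}A_0$. Apply Lemma 4 with $G=F$, $K=\Theta\cap(-\Theta)$, $W=0$ and $\beta=L^{-8}$. The interpolant lies in $\Theta$ and has $\|H\|_\pi\le4L^{-25}$. The triangle inequality finishes the proof. ∎

Under (2), this applies to the rank-one atoms of Section 1.3 for all $n\le\kappa^2/L^{22}$. Their exact convex hull behaves differently. There are at most $(2\kappa)^{2\kappa}+1$ atoms. Symmetrization, contraction and the finite-class maximal inequality bound the expected worst risk of an interpolant in the hull by $O(L^4\sqrt{\kappa\log(2\kappa)/n})$.

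## 3 Convergence Analysis of a Smoothing Iteration

This section proves the estimate used in Lemma 4. We repeatedly smooth a matrix-valued function, take its square root, remove the smooth part and square again. Lemma 5 shows that one round can barely increase a certain test functional. Lemma 6 shows that the rounds shrink the function. Lemma 7 concludes that the functional was almost nonnegative at the start.

Put $D=6L$ and let $\sigma\le e^L$. Let $(\theta,Q)$ be a finitely supported random pair with $0\preceq Q\preceq I_\sigma$ and

$$|\theta_i|\le L^{-2}\quad(i\le n),\qquad\|\Gamma_j(\theta)\|\le L^{-3j}\quad(j\le D).\tag{6}$$

Let $\xi$ be uniform on $\{\pm1\}^n$ and independent of this pair. For a matrix-valued function $B=\sum_J\hat B(J)\xi^J$, write

$$\|B\|_2^2=\mathbb E\|B\|_F^2,\qquad T_sB=\sum_Js^{|J|}\hat B(J)\xi^J.$$

Define

$$\mu_\rho=\sum_{|J|\le D}\frac{\rho^{|J|}}{|J|+1}\theta^J\xi^J,\qquad\Phi_\rho(P)=\mathbb E\big[\mu_\rho\operatorname{tr}(P(\xi)Q)\big].$$

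Thus $\mu_\rho$ is the degree-$D$ truncation of the density $p_\lambda=\prod_i(1+\lambda\theta_i\xi_i)$, averaged over $\lambda=\rho x$ with $x$ uniform on $[0,1]$. Fix $\tau=L^{-5/2}$ and $s=e^{-\tau}$.

**Lemma 5.** *For every symmetric matrix-valued $B$ and $0\le\rho\le1$,*

$$\Phi_\rho(B^2)\ge\Phi_\rho\big((B-T_sB)^2\big)-24\cdot2^{-D}\|B\|_2^2.$$

*Proof.* Put $f=BQ^{1/2}$ and

$$f_{U,j}=\sum_{|J|=j,\ J\cap U=\emptyset}\theta^J\hat f(U\cup J),\qquad f_U(\lambda)=\sum_j\lambda^jf_{U,j}.$$

Then $f=\sum_Uf_U(\lambda)\prod_{i\in U}(\xi_i-\lambda\theta_i)$. The corresponding coefficients of $T_sf$ are $s^{|U|}f_U(s\lambda)$. Under $p_\lambda$ these products are orthogonal, with squared norms $\Delta_U(\lambda)=\prod_{i\in U}(1-\lambda^2\theta_i^2)$. Therefore

$$\mathbb E\,p_\lambda\big(\|f\|_F^2-\|f-T_sf\|_F^2\big)=\mathbb E\sum_U\Delta_U(\lambda)\Big[2s^{|U|}\langle f_U(\lambda),f_U(s\lambda)\rangle-s^{2|U|}\langle f_U(s\lambda),f_U(s\lambda)\rangle\Big].\tag{7}$$

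Let $v_U$ be the degree-$D$ truncation of $f_U$. Let $\phi(\lambda)$ be the right side of (7) with $v_U$ in place of $f_U$. This replacement preserves the Taylor coefficients through degree $D$. Writing $\phi_{\le D}$ for the truncation of $\phi$, we have

$$\Phi_\rho(B^2)-\Phi_\rho\big((B-T_sB)^2\big)=\int_0^1\phi_{\le D}(\rho x)\,dx.\tag{8}$$

*Removing the truncation.* We use (6), the bound $Q\preceq I$, and the inequality $\binom aj y^{a-j}\le(1-y)^{-j}$ for $0<y<1$. For $j\le D$ they give

$$\mathbb E\sum_Us^{|U|/2}\|f_{U,j}\|_F^2\le L^{-3j}\sum_J\binom{|J|}{j}s^{(|J|-j)/2}\|\hat B(J)\|_F^2\le\Big(\frac{L^{-3}}{1-\sqrt s}\Big)^j\|B\|_2^2\le16^{-j}\|B\|_2^2.$$

Put $m_U=\sum_{j\le D}2^j\|f_{U,j}\|_F$. Minkowski's inequality yields

$$\mathbb E\sum_Us^{|U|/2}m_U^2\le4\|B\|_2^2.\tag{9}$$

Extend the inner products bilinearly to complex $\lambda$. For $|\lambda|\le2$ we have $\|v_U(\lambda)\|_F\le m_U$ and $|\Delta_U(\lambda)|\le e^{4|U|/L^4}\le s^{-|U|/2}$. Hence $|\phi|\le12\|B\|_2^2$ on this disk. Cauchy's estimate gives

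$$|\phi-\phi_{\le D}|\le12\cdot2^{-D}\|B\|_2^2\quad\text{on }[0,1].\tag{10}$$

*Small sets $U$.* Suppose $|U|\le L^4/2$, so that $1/2\le\Delta_U\le1$ on $[0,1]$. Put $y(x)=v_U(\rho x)$. The contribution of $U$ to $\int_0^1\phi(\rho x)\,dx$ is at least the expectation of

$$s^{|U|}\int_0^1\Big(\tfrac12\|y(x)\|_F^2-\|y(x)-y(sx)\|_F^2\Big)dx.\tag{11}$$

The Markov inequality in quadratic mean [18] states that differentiation has norm at most $CD^2$ on polynomials of degree at most $D$ in $L_2[0,1]$. The operator $\mathcal D=x\,d/dx$ preserves this space and obeys the same bound. Since $y(s\,\cdot)=e^{-\tau\mathcal D}y$,

$$\|y-y(s\,\cdot)\|_{L_2[0,1]}\le(e^{C\tau D^2}-1)\|y\|_{L_2[0,1]}\le\tfrac12\|y\|_{L_2[0,1]}.$$

So (11) is nonnegative.

*Large sets $U$.* By (9), the sets with $|U|>L^4/2$ contribute at most $12e^{-\tau L^4/4}\|B\|_2^2\le12\cdot2^{-D}\|B\|_2^2$ in absolute value. Combine this with (8) and (10). ∎

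**Lemma 6.** *Let $0\preceq P(\xi)\preceq I_\sigma$, $\nu=\mathbb E\operatorname{tr}P>0$ and $t>0$. Put $B=(T_{e^{-t}}P)^{1/2}$ and $P'=(B-T_sB)^2$. Then $0\preceq P'\preceq I$ and*

$$\mathbb E\operatorname{tr}P'\le\nu\,\min\Big\{1,\ \frac{\tau}{4t}\log\frac\sigma\nu\Big\}.$$

*Proof.* Both $B$ and $T_sB$ lie between $0$ and $I$, so their difference has operator norm at most $1$. This gives $0\preceq P'\preceq I$.

Let $B^i$ denote $B$ with the $i$-th input flipped, and put

$$\mathcal J(B)=\sum_J|J|\,\|\hat B(J)\|_F^2=\tfrac14\sum_i\|B-B^i\|_2^2.$$

Since $(1-s^j)^2\le\min(1,\tau j)$, Parseval's identity gives $\mathbb E\operatorname{tr}P'\le\min(\nu,\tau\mathcal J(B))$.

Let $P_u=T_{e^{-u}}P$ and $h(u)=\mathbb E\operatorname{tr}(P_u\log P_u)$. We work on the range of $\mathbb EP$, where $P_u$ is positive definite for $u>0$. Jensen's inequality and $P_u\preceq I$ give $\nu\log(\nu/\sigma)\le h(u)\le0$. Differentiating,

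$$-h'(u)=\tfrac14\sum_i\mathbb E\operatorname{tr}\big[(P_u-P_u^i)(\log P_u-\log P_u^i)\big]\ge4\mathcal J(P_u^{1/2}).$$

To see the inequality, expand the two matrices in their own eigenbases and use $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$.

By Lieb's theorem [19], $\operatorname{tr}(M^{1/2}M'^{1/2})$ is jointly concave on positive semidefinite matrices. Hence $\|M^{1/2}-M'^{1/2}\|_F^2$ is jointly convex. The noise operator is an average of translations of the cube, so $\mathcal J(P_u^{1/2})$ is nonincreasing in $u$. Integrating over $(0,t)$ gives $4t\mathcal J(B)\le\nu\log(\sigma/\nu)$. ∎

**Lemma 7.** *If $0\preceq P(\xi)\preceq I_\sigma$ and $|\rho|\le1/e$, then $\Phi_\rho(P)\ge-e^{-2L}$.*

*Proof.* Replacing $\theta$ by $-\theta$ if necessary, assume $\rho\ge0$. Start from $P^{(0)}=P$ and apply the map of Lemma 6 exactly $8L$ times, with $t=1/(8L)$. Put $\rho_l=\rho e^{lt}\le1$. We have $\Phi_{\rho_l}(P^{(l)})=\Phi_{\rho_{l+1}}(T_{e^{-t}}P^{(l)})$, so Lemma 5 gives

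$$\Phi_{\rho_l}(P^{(l)})\ge\Phi_{\rho_{l+1}}(P^{(l+1)})-24\cdot2^{-6L}e^L.$$

The mean trace starts at most $e^L$ and never increases. While it is at least $e^{-7L}$, each round multiplies it by at most $16\tau L^2\le1/e$. Thus $\|P^{(8L)}\|_2^2\le\mathbb E\operatorname{tr}P^{(8L)}\le e^{-7L}$.

The map $\varphi\mapsto(\mathbb E\,\theta^J\varphi)_{|J|=j}$ has squared operator norm $\|\Gamma_j\|$. Applied to each entry of $Q$, this gives $\sum_{|J|\le D}\|\mathbb E\,\theta^JQ\|_F^2\le2\sigma$. By Cauchy–Schwarz, $|\Phi_{\rho_{8L}}(P^{(8L)})|\le\sqrt2\,e^{-3L}$. Altogether,

$$\Phi_\rho(P)\ge-\sqrt2\,e^{-3L}-192L\,2^{-6L}e^L\ge-e^{-2L}.\qquad∎$$

**Theorem 4.** *Let $K$ be a symmetric convex set of size at most $e^L-1$. Let $(\theta,A)$ be a finitely supported random pair with $A\in K$ and $\theta$ satisfying (6). Then*

$$\mathbb E_\xi\Big\|\sum_i\xi_i\,\mathbb E[\theta_iA]\Big\|_K\le70L.$$

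*Proof.* For each $\xi$, choose a linear functional $W_\xi$ with $|W_\xi|\le1$ on $K$ whose value at $\sum_i\xi_i\mathbb E[\theta_iA]$ is the gauge of that vector.

We use two known facts.

- The values of finitely many nonnegative affine functions at finitely many points of a set of size $\sigma-1$ factor as $\operatorname{tr}(PQ)$. Here $P$ depends only on the function, $Q$ only on the point, and both are positive semidefinite of order $\sigma$ [16, 10].
- If these values lie in $[0,2]$, the factors can be chosen with operator norm at most $\sqrt{2\sigma}$ [17, Theorem 6].

Hence, for some $\sigma\le e^L$,

$$1-W_\xi(A)=2\sigma\operatorname{tr}(P(\xi)Q_A),\qquad0\preceq P(\xi),Q_A\preceq I.$$

Put $g(\rho)=\mathbb E[\mu_\rho W_\xi(A)]$, a polynomial of degree at most $D$. Since $\mathbb E\mu_\rho=1$, Lemma 7 gives $1-g(\rho)\ge-2\sigma e^{-2L}\ge-1$ for $|\rho|\le1/e$. The same argument applies to $-W_\xi$, so $|g|\le2$ on this interval.

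Bernstein's inequality for polynomials gives $|g'(0)|\le2eD$. The expectation in the theorem equals $2g'(0)$, which is at most $24eL\le70L$. ∎

## 4 Algorithms

We first compare Theorem 2 with the two terms of the program in [1] and with exhaustive search. The arguments are standard.

**Proposition 1.** *Let $X,Y$ have i.i.d. sign entries, with $d\ge2$ and $N\ge Cd$, and sample uniformly. With probability at least $0.9$ over the features, each of the following holds with probability at least $0.9$ over $\Omega$.*

1. *If $n\ge Ck^2\log d$, minimizing $\|G\|_1$ recovers every $G_0$ with at most $k$ nonzero rows and columns.*
2. *If $n\ge Crd\log d$, minimizing $\|X^TGY\|_*$ recovers every $G_0$ of rank at most $r$.*
3. *Fix a multiple of a sum of at most $r$ atoms from the proof of Theorem 2, where $r\kappa\le k$. If $n\ge Ck\log d$, no other matrix of this form agrees with it on $\Omega$.*

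*Proof.* Khintchine's inequality, symmetrization and the usual bound on the norm of a sign matrix give, with the stated probability,

$$N^{-1}\|X^Tu\|_1\ge c\|u\|,\qquad N^{-1/2}\|X^Tu\|\le2\|u\|\qquad\text{for all }u,$$

and likewise for $Y$. Let $g$ be a standard Gaussian vector. For every $H$,

$$N^{-2}\|X^THY\|_1\ge\frac cN\sum_i\|H^Tx_i\|\ge\frac{c'}N\,\mathbb E\|X^THg\|_1\ge c''\|H\|_F.\tag{12}$$

Put $Z=n^{-1}\sum_l\xi_lx_{i_l}y_{j_l}^T$, where $(i_l,j_l)$ are the sampled positions. Consider a symmetric cone on whose unit sphere $\mathbb E\sup\langle Z,H\rangle$ is at most a small constant. By (12), symmetrization and contraction, with probability at least $0.9$ no nonzero $H$ in this cone has $R_\Omega(X^THY)=0$.

In case 1, descent directions satisfy $\|H\|_1\le2k\|H\|_F$, and $\mathbb E\|Z\|_\infty\le C\sqrt{(\log d)/n}$.

In case 2, they satisfy $\|H\|_*\le C\sqrt r\|H\|_F$, because $X$ and $Y$ have bounded condition numbers. The matrix Bernstein inequality gives $\mathbb E\|Z\|\le C\big(\sqrt{(d\log d)/n}+(d\log d)/n\big)$.

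In case 3, (12) and Cauchy–Schwarz show that every nonzero $X^THY$ is nonzero on a constant fraction of positions. Splitting the sample into two halves shows that $R_\Omega$ is injective on a fixed two-dimensional space of such matrices, except with probability $Ce^{-cn}$. There are $e^{O(k\log d)}$ sums of atoms, so a union bound finishes the proof. ∎

Thus, for random sign features with $N\ge Cd$ and at rank $L^{24}$, no penalty of size $S$ improves on the better of these two norms by more than a power of $L$.

Finally we show what changes if the penalty may depend on $\Omega$. The construction adapts the classical simulation of circuits by linear programs [20].

**Proposition 2.** *Fix $\Omega$, and let $\psi:\mathbb R^n\to\mathbb R^{\mathcal I}$ be computed by a ReLU network with $a$ gates. There is a polyhedral penalty of size $2a+2|\mathcal I|+1$, depending on $\Omega$, that recovers every $F$ with $\psi(R_\Omega F)=F$.*

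*Proof.* On input $b$, let the gates compute $z_g^*=\max\{0,\ell_g(b,z^*_{<g})\}$ and let the output be $o(b,z^*)$, where $\ell_g$ and $o$ are affine. With $b=R_\Omega(E)$, define

$$\Psi(E)=\min_z\Big\{\sum_gM_gz_g+\|E-o(b,z)\|_1:\ z_g\ge0,\ z_g\ge\ell_g(b,z_{<g})\Big\}.$$

For feasible $z$, put $\delta_g=z_g-\max\{0,\ell_g(b,z_{<g})\}\ge0$. The gates are Lipschitz, so some constant $c$ depending only on the network satisfies

$$z_g-z_g^*\ge\delta_g-c\sum_{h<g}\delta_h,\qquad\|o(b,z)-o(b,z^*)\|_1\le c\sum_g\delta_g.$$

Choose the weights in reverse order by $M_g=c+c\sum_{h>g}M_h$. Then $z^*$ attains the minimum, and

$$\Psi(E)=\sum_gM_gz_g^*(b)+\|E-\psi(b)\|_1.$$

The first term is constant on the feasible set of (1). If $\psi(R_\Omega F)=F$, the second term vanishes there only at $F$. ∎

Extending Theorem 2 to penalties that see the sampled positions would therefore give superpolynomial size lower bounds for ReLU decoders of unrestricted depth.
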